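# Adversarial Training from Standard Initialization: The Curse of Dimensionality Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2020) proved that adversarial training of a wide two-layer ReLU network fits well-separated data robustly, in a number of steps independent of the input dimension $d$. Their output weights shrink with the width, so the network is nearly zero at initialization. We ask whether this choice matters, and show that for regression it does. From the standard initialization, at constant accuracy and perturbation radius, a sufficiently wide network takes $\exp(\Theta(d^{2/3}\ln^{5/3}d))$ steps. Polynomially many steps suffice exactly when the radius is $O(d^{-1/3})$. Our lower bound holds for every training set, even a single point. Its main tool is a Riesz product over the neurons, which detects the part of the random initial function that no nearby network can cancel.

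## 1 Introduction

Adversarial training (Madry et al., 2018) alternates between attacking a network and taking a gradient step on the attacked examples. Gao et al. (2019) proved that it reaches small robust training loss on two-layer networks, with width and running time exponential in $d$. Zhang et al. (2020) removed this curse of dimensionality. On well-separated data, their width is polynomial in $d$, and their number of steps depends on neither $d$ nor the width $m$.

Both results start from a network that is essentially zero. Gao et al. arrange the neurons in cancelling pairs. Zhang et al. take output weights $\pm m^{-1/3}$, and note that any constant exponent in $(0,1/3]$ would do, a restriction they regard as technical. The standard initialization has exponent $0$, and it produces a random function with values of order one.

Ordinary training has to correct this function at only $n$ points. Adversarial training has to correct it on $n$ high-dimensional balls. This suggests a question: *How long does adversarial training take to erase its own initialization?*

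**Our contributions:** For robust regression in the model of Zhang et al., with the output scale as a free parameter, we prove the following.

- From the standard initialization, sufficiently wide networks take $\exp(\Theta(d^{2/3}\ln^{5/3}d))$ steps at constant radius. At smaller widths, the number of steps is at least of order $\sqrt{m/(d\ln d)}$.
- Wide networks train in polynomial time exactly up to radius $O(d^{-1/3})$. This is polynomially larger than the radius $d^{-1/2}$ at which random networks have adversarial examples.
- With output weights $\pm m^{-1/3}$, the width beyond which the running time is dimension-free is $\Theta(d^{3/2})$.

**Paper structure.** Section 2 reviews related work and Section 3 sets up the model. Section 4 states the main result, and Section 5 divides its proof into components. Section 6 proves the central component, the lower bound. The other proofs are in the appendix.

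## 2 Related Works

**Convergence of adversarial training.** Ordinary gradient descent converges from the standard initialization in the neural tangent kernel regime (Jacot et al., 2018; Du et al., 2019), also called lazy training (Chizat et al., 2019). For adversarial training, our upper bound uses the online optimization view of Gao et al. and the step-polynomial construction of Zhang et al. Li and Telgarsky (2023) allow a general output scale and bound the robust test error in terms of the distance to a reference network. We determine how large such a distance must be for regression.

**Adversarial examples near initialization.** Random networks have adversarial examples at distance about $d^{-1/2}$ (Daniely and Schacham, 2020; Bubeck et al., 2021). De Palma et al. (2021) used chaining to bound this distance from below.

The result closest to our lower bound is that of Wang et al. (2022). For $d^{2.4}\lesssim m\lesssim\exp(d^{0.24})$, they show that one gradient step on the input flips the sign of every network at normalized distance $R=O(1)$ from initialization. Our conclusion concerns worst-case regression loss instead. It has no upper limit on the width, and reaches $R=\exp(\Theta(d^{2/3}\ln^{5/3}d))$, where it stops being true.

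Dohmatob and Bietti (2022) show, for $m$ proportional to $d$, that linearized models inherit average-case sensitivity from their initialization, and they ask how it should be scaled. Wu et al. (2021) and Zhu et al. (2022) relate stability under perturbations to width and initialization.

**Polynomial approximation and Riesz products.** In high dimension, kernel methods of polynomial size are limited to low-degree polynomials (Yehudai and Shamir, 2019; Ghorbani et al., 2021). In our problem the target is built from the same neurons that must cancel it, the error is uniform, and the network is not linearized. We handle this with a Riesz product, the classical tool for lacunary series (Zygmund, 1959). Its second moment calculation is modeled on the one for spherical $k$-spin glasses, whose maxima have the same order $\sqrt{d\ln k}$ that appears below (Auffinger et al., 2013).

## 3 Preliminaries

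### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|W\|_{2,\infty}$ for the largest column norm of $W$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a large absolute constant.

### 3.2 Two-layer ReLU network

Inputs lie in $\mathcal X=\{x\in\mathbb R^d:|x|=1,\ x_d=1/2\}$. With $\sigma(z)=\max\{z,0\}$, the network is
$$f_W(x)=\sum_{r=1}^m a_r\,\sigma(\langle W_r,x\rangle+b_r).$$
The entries of $W^{(0)}$ and $b$ are independent $\mathcal N(0,1/m)$ variables, and $a_r=\alpha s_r$ for independent uniform signs $s_r$. Only $W$ is trained. The standard initialization has $\alpha=1$, and Zhang et al. take $\alpha=m^{-1/3}$.

Set $w_r=\sqrt mW_r^{(0)}$, $z_r(x)=\langle w_r,x\rangle+\sqrt m\,b_r$ and $u_r=\sqrt m(W_r-W_r^{(0)})$. Then
$$f_W(x)=\frac{\alpha}{\sqrt m}\sum_r s_r\,\sigma\big(z_r(x)+\langle u_r,x\rangle\big).$$
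We write $f_0=f_{W^{(0)}}$ and define the normalized distance
$$R(W)=\alpha m\|W-W^{(0)}\|_{2,\infty}=\alpha\sqrt m\max_r|u_r|.$$

Both of our bounds split the ReLU at a frequency $\Gamma>0$:
$$\sigma_{\rm hi}(z)=-\frac1\pi\int_\Gamma^\infty\frac{\cos\omega z}{\omega^2}\,d\omega,\qquad \sigma_{\rm lo}=\sigma-\sigma_{\rm hi}.$$
The identity $|z|=\frac2\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}d\omega$ gives $\sigma_{\rm lo}'(z)=\frac12+\frac1\pi\int_0^\Gamma\frac{\sin\omega z}{\omega}d\omega$. Thus $\sigma_{\rm lo}$ is entire. Differentiation and Plancherel's theorem give
$$\begin{aligned}
\|\sigma_{\rm lo}^{(j)}\|_\infty&\le2\Gamma^{j-1}&&(j\ge1),\\
\|\sigma_{\rm lo}^{(j)}\|_{L^2(\mathbb R)}&\le\Gamma^{j-3/2}&&(j\ge2),\\
\|\sigma_{\rm hi}^{(j)}\|_{L^2(\mathbb R)}&\le\Gamma^{j-3/2}&&(j=0,1).
\end{aligned}\tag{1}$$

### 3.3 Adversary and robust loss

The training set $\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times[-1,1]$ is fixed before initialization. A *regression loss* $\ell(\hat y,y)\ge0$ is convex and $1$-Lipschitz in $\hat y$, with $\ell(y,y)=0$. Our lower bounds use the absolute loss $|\hat y-y|$.

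Let $\mathcal B(x,\rho)=\{x'\in\mathcal X:|x'-x|\le\rho\}$. Given $f$, a *$\rho$-bounded adversary* $\mathcal A$ chooses points $\tilde x_i\in\mathcal B(x_i,\rho)$, and the robust loss is
$$\mathcal L_{\mathcal A}(f)=\frac1n\sum_i\ell(f(\tilde x_i),y_i).$$
The worst-case adversary $\mathcal A^*$ maximizes every term.

### 3.4 Well-separated training sets

For $\gamma\in(0,1]$, the training set is *$\gamma$-separable* if its inputs have pairwise distances at least some $\delta>0$ with $\delta(\delta-2\rho)\ge\gamma$. Only our upper bounds need this condition.

### 3.5 Adversarial training algorithm

At step $t$, the adversary attacks $f_{W^{(t)}}$. The learner holds the resulting points fixed and takes a subgradient step of size $\eta=\theta/(\alpha^2m)$ on their average loss. Every column of the gradient has norm at most $\alpha$, so
$$R(W^{(t)})\le\theta t.\tag{2}$$
For $\alpha=m^{-1/3}$, our $R$ is the radius parameter of Zhang et al., and their step size corresponds to $\theta=\Theta(\epsilon)$.

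## 4 Main Result

The running time is governed by
$$\Lambda=\frac{\alpha^2\rho^3d}{\epsilon^2},\qquad \kappa=1+\big(\Lambda\ln(2+\Lambda)\big)^{2/3}.$$

**Theorem 4.1.** *Let $\alpha,\rho\in(0,1]$ and $\epsilon\in[1/d,1/2]$, with $\Lambda\le d^{1.1}$.*

*(a) Suppose the training set is $\gamma$-separable. There is $M_0=(nd^{\kappa})^{O(1/\gamma)}$ such that the following holds for every $m\ge M_0/\alpha^2$, every regression loss and every $\rho$-bounded adversary. With probability at least $0.9$, adversarial training with $\theta=\epsilon/4$ satisfies*
$$\min_{t\le M_0}\mathcal L_{\mathcal A}(f_{W^{(t)}})\le\epsilon.$$

*(b) Take any training set and the absolute loss. Suppose $\Lambda\ge C$ and $m\ge C\rho^{-1}d\kappa\ln\kappa$. With probability at least $0.9$, every $W$ with $\mathcal L_{\mathcal A^*}(f_W)\le\epsilon$ satisfies*
$$R(W)\ge\min\{c\,\alpha\rho\,\kappa^{-3/4}\sqrt m,\ d^{\,c\kappa}\}.$$
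*By (2), the same bound holds for $\theta t$ whenever the $t$-th iterate has worst-case loss at most $\epsilon$.*

To compare the two parts, fix the absolute loss and the adversary $\mathcal A^*$. Let $T_\infty$ be the least $T$ such that, for all sufficiently large $m$, some $\theta\le1$ reaches loss $\epsilon$ within $T$ steps with probability at least $1/2$. For constant $\gamma$, $n\le\operatorname{poly}(d)$ and $\Lambda\ge C$, Theorem 4.1 says that
$$T_\infty=d^{\,\Theta(\kappa)}.$$

**Corollary 4.2 (Standard initialization).** *Let $\alpha=1$, fix $\epsilon$ and $\gamma$, and take $\gamma$-separable data with $n\le\operatorname{poly}(d)$.*

1. *For constant $\rho$, we have $T_\infty=\exp(\Theta(d^{2/3}\ln^{5/3}d))$.*
2. *$T_\infty$ is polynomially bounded in $d$ if and only if $\rho=O(d^{-1/3})$.*

The same components give the optimal width for shrinking output weights.

**Corollary 4.3 (Shrinking initialization).** *Fix $n,\gamma,\rho,\epsilon$ and $\mu\in(0,1/3]$. Take $\alpha=m^{-\mu}$, $\gamma$-separable data and the absolute loss. There are $c',C'>0$, independent of $d$, such that for large $d$ each of the following holds with probability at least $0.9$.*

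1. *If $m\ge C'd^{1/(2\mu)}$, then $C'$ steps with $\theta=\epsilon/4$ reach robust loss $\epsilon$.*
2. *If $C'd\le m\le c'd^{1/(2\mu)}$, then every $W$ with $\mathcal L_{\mathcal A^*}(f_W)\le\epsilon$ has $R(W)\ge c'm^{1/2-\mu}$.*

## 5 Proof Overview

### Online optimization around a nonzero function

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathcal X$ of the tangent kernel
$$K(x,x')=\langle x,x'\rangle\Pr[z_1(x)\ge0,\ z_1(x')\ge0].$$
Training competes with every function $f_0+F$ for which $F$ has small norm. We must let $F$ depend on the initialization, since its purpose is to cancel $f_0$.

**Theorem 5.1.** *Let $B\ge1$, $\epsilon\in(0,1/2]$, $\theta=\epsilon/4$, $T=\lceil16B^2/\epsilon^2\rceil$ and $m\ge C(B/\epsilon)^8(d+\alpha^{-2})$. With probability at least $0.99$, simultaneously for all $F$ with $\|F\|_{\mathcal H}\le B$,*
$$\frac1T\sum_{t<T}\mathcal L_{\mathcal A}(f_{W^{(t)}})\le\mathcal L_{\mathcal A^*}(f_0+F)+\frac\epsilon2.$$

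### Cancelling the initial function with polynomials

Define
$$E_k=\alpha\,\rho^{3/2}k^{-3/4}\sqrt{d\ln k}.$$
Here is the intuition for this quantity. A polynomial of degree $k$ resolves the kink of a neuron down to scale $\rho/\sqrt k$. A fraction $\rho/\sqrt k$ of the neurons is that close to its kink, so the residual at a fixed input is about $\alpha(\rho/\sqrt k)^{3/2}$. The adversary chooses among $k^{\Theta(d)}$ nearly independent inputs and gains a factor $\sqrt{d\ln k}$. Solving $E_k=\epsilon$ gives $k\asymp\kappa$.

For a polynomial $Q(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$, put $[Q]=\sum_j|A_j|$. This norm is submultiplicative and bounds $|Q|$ on $\mathcal X$.

**Theorem 5.2.** *Let $x_0\in\mathcal X$, $\rho\in[1/d,1]$, $2\le k\le d$ and $m\ge d^{Ck}$. There is a polynomial $Q$ of degree less than $k$, depending on the initialization, such that*
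$$\mathbb E\sup_{|x-x_0|\le\rho}|f_0(x)-Q(x)|\le CE_k,\qquad \mathbb E\,[Q]\le d^{Ck}.$$

We join these local polynomials using the step-function idea of Zhang et al.

**Lemma 5.3.** *Let the data be $\gamma$-separable and $\epsilon\le1/2$. Let $Q_1,\dots,Q_n$ have degree less than $k$, with $1+[Q_i]\le A$. There is $F$ with $\|F\|_{\mathcal H}\le C^k(nA/\epsilon)^{C/\gamma}$ such that $|F+Q_i-y_i|\le\epsilon/4$ on $\mathcal B(x_i,\rho)$ for every $i$.*

### Nonexistence of robust networks near initialization

Our central result is that the error $E_k$ cannot be avoided, including its logarithmic factor.

**Theorem 5.4.** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le d^{3/4}$, $\rho\in[1/d,1]$ and $m\ge C\rho^{-1}dk\ln k$. Take any training set and the absolute loss. With probability $1-O(d^{-1/2})$, every $W$ with*
$$R(W)\le\alpha\min\{c\rho k^{-3/4}\sqrt m,\ d^{k/100}\}$$
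*satisfies $\mathcal L_{\mathcal A^*}(f_W)\ge cE_k$.*

Appendix A.4 derives the results of Section 4 from these four statements.

## 6 Proof of Theorem 5.4

We construct a signed measure of bounded mass on a perturbation ball. It depends only on the initialization, and every nearby network has a large integral against it.

We use the following consequence of the Hermite expansion. If $Z,\tilde Z$ are standard Gaussians with correlation $\xi$, and $\psi$ is orthogonal to all polynomials of degree less than $k$, then
$$|\mathbb E\,g(Z)\psi(\tilde Z)|\le|\xi|^k\|g\|_2\|\psi\|_2.\tag{3}$$

### 6.1 A high-degree function that detects the kink

**Lemma 6.1.** *Let $k\ge k_0$. Let $t$ be a centered Gaussian with variance in $[1,2]$, and let $Z$ be an independent standard Gaussian. There is a function $\psi(t,z)$ such that:*

1. *For each $t$, the function $\psi(t,\cdot)$ is orthogonal under the law of $Z$ to all polynomials of degree less than $k$.*
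2. *$\mathbb E\psi^2\le1$, $\mathbb E|\psi|\le\sqrt\rho$ and $|\psi|\le C\sqrt{k/\rho}$.*
3. *The variable $Y=\sigma(t+\rho Z/2)\psi(t,Z)$ has $\mathbb EY\ge c_0\rho^{3/2}k^{-3/4}$ and $\mathbb EY^2\le C\rho^2$, for an absolute $c_0\in(0,1]$.*

*Proof.* Let $\varphi$ be the standard Gaussian density and $h_j$ its orthonormal Hermite polynomials. We use Cramér's inequality $|h_j(y)|\le Ce^{y^2/4}$. We also use the asymptotic formula (Szegő, 1975, §8.22)
$$h_j(y)=\Big(\frac2{\pi j}\Big)^{1/4}e^{y^2/4}\big(\cos(\sqrt j\,y-j\pi/2)+o(1)\big),$$
which is uniform on $|y|\le1$. Pairing consecutive indices shows that $\sum_{j=k}^{2k-1}h_j(y)^2\asymp\sqrt k$ on this interval.

Put $y=2z$ and $y_0=-4t/\rho$, so that $t+\rho z/2=\frac\rho4(y-y_0)$. With $A=c(\rho\sqrt k)^{-1/2}$, define
$$\psi(t,z)=A\,\mathbf 1\{|y_0|\le1\}\,e^{-3y^2/8}\sum_{j=k}^{2k-1}h_j(y_0)h_{j+2}(y).$$
The density of $2Z$ multiplied by $e^{-3y^2/8}$ is $\varphi(y)/2$. This proves item 1.

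The event $|y_0|\le1$ has probability between $c\rho$ and $\rho$. Since $(1+y^2)e^{-3y^2/8}$ is bounded, orthonormality gives
$$\mathbb E(1+y^2)\psi^2\le CA^2\rho\sqrt k\le1$$
when the constant in $A$ is small. This bounds $\mathbb E\psi^2$ and $\mathbb EY^2$, and Cauchy–Schwarz bounds $\mathbb E|\psi|$. Cramér's inequality gives $|\psi|\le CA\sum_j|h_j(y_0)|\le CAk^{3/4}$, which completes item 2.

Finally, $(h_j\varphi)''=\sqrt{(j+1)(j+2)}\,h_{j+2}\varphi$. Integrating by parts twice, for $|y_0|\le1$ we obtain
$$\mathbb E[Y\mid t]=\frac{\rho A}8\,\varphi(y_0)\sum_{j=k}^{2k-1}\frac{h_j(y_0)^2}{\sqrt{(j+1)(j+2)}}\ge\frac{c\rho A}{\sqrt k}.$$
Averaging over $t$ proves item 3. ∎

### 6.2 A Riesz product over the neurons

Fix $x_0=\frac{\sqrt3}2e+\frac12e_d\in\mathcal X$, where $e$ is a unit vector orthogonal to the last basis vector $e_d$. Set
$$p=\Big\lfloor\frac{d-2}2\Big\rfloor,\qquad \tau=\frac{c_0}4\rho k^{-3/4},\qquad \beta^2=\frac{p-3}4\ln\frac k2,\qquad\lambda=\frac\beta{\sqrt m}.$$
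Choose orthogonal $p$-dimensional subspaces $V,V'$ of $\{e,e_d\}^\perp$. For unit vectors $v\in V$ and $v'\in V'$, let
$$x=\bar x+\tfrac\rho2v+\tau v',\qquad \bar x=\sqrt{\tfrac34-\tfrac{\rho^2}4-\tau^2}\;e+\tfrac12e_d.$$
Then $x\in\mathcal X$ and $|x-x_0|^2\le2(\rho^2/4+\tau^2)\le\rho^2$. We write $\int$ for the average over independent uniform $v,v'$, and $\mathbb E$ for expectation over the initialization. We will tilt the law of $v$ and use $v'$ only for smoothing.

Let $t_r=z_r(\bar x)$. It has variance in $[1,2]$ and is independent of the projections of $w_r$ onto $V$ and $V'$. Put $\psi_r(v)=\psi(t_r,\langle w_r,v\rangle)$. For $J\subseteq[m]$, define
$$P_J(v)=\prod_{r\in J}\big(1+\lambda s_r\psi_r(v)\big),\qquad P=P_{[m]}.$$
The assumption on $m$ ensures $|\lambda\psi_r|\le1$. Hence $P_J\ge0$ and $\mathbb EP_J(v)=1$. Our signed measure has density $P-1$.

Let $\xi=\langle v,\tilde v\rangle$ for independent uniform unit vectors $v,\tilde v\in V$, and set
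$$\Delta=\iint\beta^2|\xi|^k\exp(\beta^2|\xi|^k).$$

**Lemma 6.2.** *We have $\Delta\le d^{-k/10}$. Moreover, let $\Phi(v,v')$ be tensor-valued with $|\Phi|\le1$, and independent of the neurons in $J$. Then*
$$\mathbb E\Big|\int\Phi\,(P_J-1)\Big|^2\le\Delta.$$

*Proof.* The density of $\xi$ is at most $\sqrt p\,(1-\xi^2)^{(p-3)/2}$. Also,
$$-\ln(1-\xi^2)\ge\sum_{1\le j\le k/2}\frac{\xi^{2j}}j\ge|\xi|^k\ln\frac k2.$$
So $\exp(\beta^2|\xi|^k)\le(1-\xi^2)^{-(p-3)/4}$, and
$$\Delta\le2\beta^2\sqrt p\,\max_\xi|\xi|^ke^{-(p-3)\xi^2/4}\le d^2(2k/d)^{k/2}\le d^{-k/10}.$$

By (3), applied conditionally on $t_r$, the covariance $\Psi=\mathbb E\psi_r(v)\psi_r(\tilde v)$ satisfies $|\Psi|\le|\xi|^k$. Therefore
$$\big|\mathbb E(P_J(v)-1)(P_J(\tilde v)-1)\big|=\big|(1+\lambda^2\Psi)^{|J|}-1\big|\le\beta^2|\xi|^k\exp(\beta^2|\xi|^k).$$
Expanding the square proves the second assertion. ∎

Let $q_r=P_{[m]\setminus\{r\}}-1$ and $D_r=(1+\lambda s_r\psi_r)q_r$. For every $r$,
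$$P-1=\lambda s_r\psi_r+D_r.\tag{4}$$
Conditionally on neuron $r$, we have
$$\mathbb E|D_r(v)|\le4,\qquad \mathbb E\Big|\int\Phi D_r\Big|\le2d^{-k/20}\tag{5}$$
for every $v$, and for every $\Phi$ with $|\Phi|\le1$ that depends only on neuron $r$.

### 6.3 Moving a neuron has little effect

Write $\sigma_r^u(x)=\sigma(z_r(x)+\langle u,x\rangle)$. The displacement $u$ may depend on all the neurons, so we need a bound that is uniform in $u$.

**Lemma 6.3.** *For $0<L\le\tau$,*
$$\mathbb E\sup_{|u|\le L}\Big|\int(\sigma_r^u-\sigma_r^0)D_r\Big|\le CL\,d^{-k/50}.$$

*Proof.* The difference $\sigma_r^u-\sigma_r^0$ equals $\langle u,x\rangle\mathbf 1\{z_r(x)\ge0\}$, up to an error of at most $L\,\mathbf 1\{|z_r(x)|\le L\}$. By (5), the left side is at most $2Ld^{-k/20}+4L^2$. This settles the case $L\le d^{-k/50}$.

For larger $L$, it suffices to prove the bound $Cd^{-k/25}$ over all $|u|\le\tau$. Put $S=\sqrt{k\ln d}$ and split the ReLU at $\Gamma=2S/\tau$.

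*Low frequencies.* The contribution of $\sigma_{\rm lo}$ to the difference is
$$\sum_{j\ge1}\frac1{j!}\big\langle u^{\otimes j},\ \sigma_{\rm lo}^{(j)}(z_r(x))\,x^{\otimes j}\big\rangle.$$
Apply (1) and (5) to each tensor $\sigma_{\rm lo}^{(j)}(z_r(x))x^{\otimes j}$. The expected supremum is at most
$$4d^{-k/20}\sum_{j\ge1}\frac{\tau^j\Gamma^{j-1}}{j!}\le4e^{2S}d^{-k/20}\le d^{-k/25}.$$

*High frequencies.* Since $D_r$ does not depend on $v'$, we may average over $v'$ first. A coordinate of $v'$ has characteristic function
$$\chi(\omega)=c_p\int_{-1}^1e^{i\omega y}(1-y^2)^{(p-3)/2}\,dy,\qquad c_p\le\sqrt p.$$
Replace the segment $[-\frac12,\frac12]$ by the other three sides of the rectangle above it of height $h=S/\sqrt p\le1/4$. On the top side, $|1-y^2|\le1+h^2$ and $|e^{i\omega y}|=e^{-\omega h}$. On the rest of the contour, $|1-y^2|\le0.9$. Since $k\ln d=o(p)$, for $\omega\ge S\sqrt p$ this gives
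$$|\chi(\omega)|\le C\sqrt p\,(e^{-S^2/2}+e^{-cp})\le d^{-k/3}.$$

Except with probability $e^{-cp}$, the projection of $w_r$ onto $V'$ has norm at least $\sqrt p/2+1$. Then the projection of $w_r+u$ has norm $g\ge\sqrt p/2$ for every $|u|\le\tau$. In that case the $v'$-average of $\sigma_{\rm hi}(z_r(x)+\langle u,x\rangle)$ has absolute value at most
$$\frac1\pi\int_\Gamma^\infty\frac{|\chi(\omega\tau g)|}{\omega^2}\,d\omega\le d^{-k/3}.$$
On the exceptional event, which depends only on neuron $r$, we use $|\sigma_{\rm hi}|\le1$. By (5), the high frequencies contribute at most $8(d^{-k/3}+e^{-cp})\le d^{-k/25}$. ∎

### 6.4 Putting it all together

Let $L=\min\{\tau,d^{k/100}/\sqrt m\}$. The networks in Theorem 5.4 satisfy $|u_r|\le L$ for all $r$. By (4),
$$\frac1\alpha\int\big(f_W(x)-f_W(x_0)\big)(P-1)=I_1+I_2+I_3-I_4,$$
where
$$\begin{aligned}
I_1&=\frac\beta m\sum_r\int\sigma_r^{u_r}\psi_r,&
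I_2&=\frac1{\sqrt m}\sum_rs_r\int\sigma_r^0D_r,\\
I_3&=\frac1{\sqrt m}\sum_rs_r\int(\sigma_r^{u_r}-\sigma_r^0)D_r,&
I_4&=\frac{f_W(x_0)}\alpha\int(P-1).
\end{aligned}$$

**The term $I_1$ is large.** For every $|u|\le\tau$,
$$\int\sigma_r^u\psi_r\ge U_r:=\int\sigma\big(t_r+\tfrac\rho2\langle w_r,v\rangle\big)\psi_r-\tau\int\big(1+|\langle w_r,v'\rangle|\big)|\psi_r|.$$
The $U_r$ are independent and identically distributed. Lemma 6.1 gives $\mathbb EU_r^2\le C\rho^2$ and
$$\mathbb EU_r\ge c_0\rho^{3/2}k^{-3/4}-2\tau\sqrt\rho=\tfrac{c_0}2\rho^{3/2}k^{-3/4}.$$
By Chebyshev's inequality, $I_1\ge cE_k/\alpha$ for all admissible $W$, except with probability $Ck^{3/2}/(m\rho)=O(d^{-1/2})$.

**The term $I_2$ is small.** Put $X_r=s_r\int\sigma_r^0q_r$, so that
$$I_2=\frac1{\sqrt m}\sum_rX_r+\frac\beta m\sum_r\int\sigma_r^0\psi_rq_r.$$
We have $\mathbb E\sup_x\sigma_r^0(x)^2\le Cd$. Lemma 6.2 then shows that $\mathbb EX_r^2\le Cd\Delta$. It also shows that the second sum, with its prefactor, has expected absolute value at most $C\beta\sqrt{dk\Delta/\rho}$.

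For $r\ne r'$, averaging over $s_r$ and $s_{r'}$ gives
$$\mathbb EX_rX_{r'}=\lambda^2\iint\mathbb E[\sigma_r^0(x)\psi_r(\tilde v)]\;\mathbb E[\sigma_{r'}^0(\tilde x)\psi_{r'}(v)]\;(1+\lambda^2\Psi)^{m-2}.$$
Apply (3) conditionally on $t_r$ and $\langle w_r,v'\rangle$, and use $\mathbb E\sigma_r^0(x)^2=1$. This bounds the first inner expectation by $|\xi|^k$ in absolute value, and the second is symmetric. Hence $|\mathbb EX_rX_{r'}|\le\Delta/m$. Altogether, $\mathbb E|I_2|\le d^3\sqrt\Delta$.

**The terms $I_3$ and $I_4$ are small.** Lemma 6.3 gives
$$\mathbb E\sup_W|I_3|\le C\sqrt m\,L\,d^{-k/50}\le Cd^{-k/100}.$$
Also $|f_W(x_0)|\le|f_0(x_0)|+\alpha\sqrt mL$ and $\mathbb Ef_0(x_0)^2=\alpha^2$. Lemma 6.2 and Cauchy–Schwarz give $\mathbb E\sup_W|I_4|\le(1+d^{k/100})\sqrt\Delta$.

Take $k_0\ge400$. By Markov's inequality, with probability $1-O(1/d)$ we have both $\sup_W(|I_2|+|I_3|+|I_4|)\le d^{-3}$ and
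$$\int|P-1|\le2+\Big|\int(P-1)\Big|\le3.$$
Since $E_k/\alpha\ge d^{-2}$, it follows that with probability $1-O(d^{-1/2})$, every admissible $W$ satisfies
$$\sup_{x\in\mathcal B(x_0,\rho)}|f_W(x)-f_W(x_0)|\ge cE_k.$$
Whatever the label of $x_0$, its worst-case loss is then at least $cE_k/2$. By Markov's inequality again, with probability $1-O(d^{-1/2})$ this event holds for at least half of the training points. Theorem 5.4 follows. ∎

## 7 Conclusion and discussion

In robust regression with a wide network, the cost of erasing the initial function can far exceed the cost of fitting the labels. It is $d^{\Theta(\kappa)}$, and it is polynomial exactly when $\alpha^2\rho^3d=O(\epsilon^2)$. Shrinking the output weights is therefore a substantive part of overcoming the curse of dimensionality.

The lower bound has three limits. It concerns the worst-case adversary, and we do not give an efficient attack. It does not cover margin losses, under which large outputs can dominate $f_0$ without cancelling it. At polynomial width it is itself polynomial, so it leaves open whether training succeeds in polynomial time by leaving the kernel regime. It would also be interesting to find the exponents for deep networks and smoother activations, since $2/3$ and $1/3$ come from the kink of the ReLU.

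## A Appendix

We use two standard bounds (Vershynin, 2018, Chapter 8). First, for a class of sets of VC dimension $D$, the expected largest gap between empirical and true probabilities is $O(\sqrt{D/m})$. Second, Dudley's inequality bounds the expected supremum of a Rademacher process containing $0$ by $C\int_0^\infty\sqrt{\ln N(h)}\,dh$. Here $N(h)$ is its covering number in its $L^2$ metric.

### A.1 Proof of Theorem 5.1

Intersections of two halfspaces in $\mathbb R^{d+1}$ have VC dimension $O(d)$. So with probability $0.99$, the fraction of neurons in each such set is within $C\sqrt{d/m}$ of its probability. We work on this event.

By (2), throughout training $|u_r|\le L:=\theta T/(\alpha\sqrt m)$. For every $x\in\mathcal X$, the fraction of neurons with $|z_r(x)|\le L$ is at most $\pi_0=L+C\sqrt{d/m}$. Only these neurons can change activation at $x$.

Let $\tilde x_{t,i}$ be the adversarial examples of the actual run, and $\ell'_{t,i}\in[-1,1]$ its loss subgradients. Define
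$$g_t=\frac1n\sum_i\ell'_{t,i}K(\tilde x_{t,i},\cdot),\qquad F_t=-\theta\sum_{j<t}g_j.$$
Freezing the activations at $x$ changes $f_{W^{(t)}}(x)-f_0(x)$ by at most $\alpha\sqrt mL\pi_0=\theta T\pi_0$. By the update rule, the frozen expression is
$$-\frac\theta n\sum_{j<t}\sum_i\ell'_{j,i}\langle\tilde x_{j,i},x\rangle\cdot\frac1m\sum_r\sigma'\big(z_r(\tilde x_{j,i})+\langle u_r^{(j)},\tilde x_{j,i}\rangle\big)\mathbf 1\{z_r(x)\ge0\}.$$
The inner average is within $2\pi_0$ of the probability in the definition of $K$. Since $\theta T\le5B^2/\epsilon$, the assumption on $m$ gives
$$\sup_{\mathcal X}|f_{W^{(t)}}-f_0-F_t|\le3\theta T\pi_0\le\epsilon/4.$$

Convexity of the loss now yields
$$\mathcal L_{\mathcal A}(f_{W^{(t)}})\le\mathcal L_{\mathcal A^*}(f_0+F)+\langle g_t,F_t-F\rangle_{\mathcal H}+\epsilon/4.$$
We have $\|g_t\|_{\mathcal H}\le1$. Telescoping $\|F_t-F\|_{\mathcal H}^2$ bounds the average of the inner products by $B^2/(2\theta T)+\theta/2\le\epsilon/4$. ∎

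### A.2 Proof of Theorem 5.2

Split the ReLU at $\Gamma=\sqrt k/(10\rho)$. With $t_r=z_r(x_0)$, define
$$Q(x)=\frac\alpha{\sqrt m}\sum_rs_r\Big(\sigma(t_r)+\sum_{j=1}^{k-1}\frac{\sigma_{\rm lo}^{(j)}(t_r)}{j!}\langle w_r,x-x_0\rangle^j\Big).$$
By independence of the signs and (1), the tensor multiplying $(x-x_0)^{\otimes j}$ has expected squared norm at most $d^{Ck}$. Expanding in powers of $x$ costs a factor $2^j$. Hence $\mathbb E\,[Q]\le d^{Ck}$.

The error of one neuron is
$$G(t,e)=\sigma(t+e)-\sigma(t)-\sum_{j=1}^{k-1}\sigma_{\rm lo}^{(j)}(t)\frac{e^j}{j!}.$$
It is the sum of $\sigma_{\rm hi}(t+e)-\sigma_{\rm hi}(t)$ and a Taylor remainder of $\sigma_{\rm lo}$. The integral form of the remainder and (1) give
$$\begin{aligned}
\|G(\cdot,e)\|_{L^2(\mathbb R)}&\le\Gamma^{-3/2}\big(2+|\Gamma e|^k/k!\big),\\
\|\partial_eG(\cdot,e)\|_{L^2(\mathbb R)}&\le\Gamma^{-1/2}\big(1+|\Gamma e|^{k-1}/(k-1)!\big),\\
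|\partial_eG(t,e)|&\le3+2|\Gamma e|^{k-1}/(k-1)!.
\end{aligned}$$

For $|v|\le1$, let $G_v=G(z(x_0),\rho\langle w,v\rangle)$, viewed as a function of one random neuron. Given $w$, the bias makes the density of $z(x_0)$ at most $1$. For a standard Gaussian $Z$ and $j\in\{k-1,k\}$,
$$\frac{(\Gamma\rho)^j\|Z^j\|_4}{j!}\le\Big(\frac{\sqrt k}{10}\Big)^j(4j)^{j/2}\Big(\frac3j\Big)^j\le1.$$
Put $\nu=3\Gamma^{-3/2}$ and $M=5(1+|w|)^k$. Integrating first over the bias, and using Hölder's inequality for increments, we obtain
$$\|G_v\|_2\le\nu,\qquad\|G_v-G_{v'}\|_2\le\nu\sqrt k\,|v-v'|,\qquad|G_v-G_{v'}|\le M|v-v'|.$$

Let $\|\cdot\|_m$ be the empirical $L^2$ norm over the neurons, and set
$$\zeta^2=\sup_{v,v'}\big|\,\|G_v-G_{v'}\|_m^2-\|G_v-G_{v'}\|_2^2\,\big|.$$
The functions $(G_v-G_{v'})^2$ are $CM^2$-Lipschitz in $(v,v')$. Symmetrization and Dudley's inequality give
$$\mathbb E\zeta^2\le C\sqrt{d\,\mathbb EM^4/m}\le d^{Ck}/\sqrt m.$$

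In the norm $\|\cdot\|_m$, the class $\{G_v\}$ contains $G_0=0$ and has diameter at most $2\nu+\zeta$. Its covering number at scale $h\ge2\zeta$ is at most $(1+4\nu\sqrt k/h)^d$. At every scale it is at most $(1+2\|M\|_m/h)^d$. Dudley's inequality over the signs therefore gives
$$\begin{aligned}
\frac1\alpha\,\mathbb E_s\sup_{|x-x_0|\le\rho}|f_0-Q|
&\le C\int_0^{4\nu}\sqrt{d\ln(1+4\nu\sqrt k/h)}\,dh+C\int_0^{2\zeta}\sqrt{d\|M\|_m/h}\,dh\\
&\le C\nu\sqrt{d\ln k}+C\sqrt{d\|M\|_m\zeta}.
\end{aligned}$$
The last term has expectation at most $d^{Ck}m^{-1/8}$. This is at most $\nu$ when the constant in the width assumption is large enough. Finally, $\alpha\nu\sqrt{d\ln k}\le CE_k$. ∎

### A.3 Proof of Lemma 5.3

With $\xi=\langle x,x'\rangle$, the kernel is
$$K=\xi\Big(\frac14+\frac1{2\pi}\arcsin\frac{1+\xi}2\Big).$$
The Taylor coefficients of $\arcsin$ are nonnegative, and the one of odd degree $l$ is at least $cl^{-3/2}$. Hence $K=\sum_{j\ge1}c_j\xi^j$ with $c_j\ge C^{-j}$. A homogeneous polynomial $Q$ of degree $j\ge1$ therefore has $\|Q\|_{\mathcal H}\le C^j[Q]$. Since $1=2x_d$ on $\mathcal X$, every polynomial satisfies
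$$\|Q\|_{\mathcal H}\le C^{1+\deg Q}[Q].\tag{6}$$

For $h>0$ and $\epsilon_1\in(0,1/2)$, there is a polynomial of degree $O(h^{-1}\ln(1/\epsilon_1))$ that is bounded by $1$ on $[-2,2]$ and is within $\epsilon_1$ of the sign function on $[-2,2]\setminus(-h,h)$ (Gilyén et al., 2019, Lemma 25 of the full version).

Take $h=\gamma/4$ and $\epsilon_1=\epsilon/(4nA)$. Shifting and rescaling gives a polynomial $q$ of degree $D=O(\gamma^{-1}\ln(nA/\epsilon))$ that is bounded by $1$ on $[-1,1]$ and satisfies
$$|q-1|\le\epsilon_1\ \text{ on }[1-\tfrac{\rho^2}2,1],\qquad |q|\le\epsilon_1\ \text{ on }[-1,1-\tfrac{\rho^2}2-\tfrac\gamma2].$$
By its Chebyshev expansion, the absolute values of its coefficients sum to at most $C^D$. Define
$$F(x)=\sum_i\big(y_i-Q_i(x)\big)\,q(\langle x_i,x\rangle).$$
For $x\in\mathcal B(x_i,\rho)$, the product $\langle x_i,x\rangle$ lies in the first interval. By separability, $\langle x_j,x\rangle$ lies in the second for every $j\ne i$. So $|F+Q_i-y_i|\le nA\epsilon_1=\epsilon/4$ on this ball. Since $[F]\le nAC^D$ and $\deg F<k+D$, the norm bound follows from (6). ∎

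### A.4 Proofs of Theorem 4.1 and the corollaries

Note that $E_k^2/\epsilon^2=\Lambda k^{-3/2}\ln k$, and that $\kappa\le d^{0.74}$.

*Theorem 4.1(a).* Apply Theorem 5.2 at each $x_i$, with radius $\max\{\rho,1/d\}$ and $k=\lceil C_1\kappa\rceil$. Radius $1/d$ corresponds to $\Lambda\le1$, so this enlargement affects only constants. For large $C_1$, each expected approximation error is at most $\epsilon/200$.

By Markov's inequality, with probability at least $0.96$ the average of the $n$ errors is at most $\epsilon/4$ and all $[Q_i]\le nd^{Ck}$. Lemma 5.3 then gives $F$ with
$$\|F\|_{\mathcal H}\le B=(nd^\kappa)^{O(1/\gamma)},\qquad\mathcal L_{\mathcal A^*}(f_0+F)\le\epsilon/2.$$
Theorem 5.1 completes the proof.

*Theorem 4.1(b).* Take $k=\lfloor c_1\kappa\rfloor$ for a small constant $c_1$. When $\Lambda$ exceeds a large enough constant, we have $k\ge k_0$ and $\ln k\ge\frac12\ln(2+\Lambda)$. Hence $E_k^2/\epsilon^2\ge c\,c_1^{-3/2}$, and for small $c_1$ the loss in Theorem 5.4 exceeds $\epsilon$.

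The conditions $\Lambda\ge1$ and $\epsilon\ge1/d$ imply $\rho\ge1/d$ and $\alpha\ge d^{-3/2}$. So Theorem 5.4 applies, and $\alpha d^{k/100}\ge d^{c\kappa}$.

*Corollary 4.2.* For constant $\rho$, we have $\kappa\asymp(d\ln d)^{2/3}$. In general, $\kappa=O(1)$ if and only if $\rho^3d=O(1)$.

*Corollary 4.3.* The Rademacher contraction inequality gives $\mathbb E\sup_{\mathcal X}|f_0|\le C\alpha\sqrt d$. Under the first width condition, this is at most $\epsilon/200$. Lemma 5.3 with $Q_i=0$ gives a comparator whose norm is independent of $d$. Theorem 5.1 applies because $m/(d+\alpha^{-2})\to\infty$.

Under the second width condition, apply Theorem 5.4 with $k=\max\{k_0,\lceil25/\mu\rceil\}$, so that $d^{k/100}\ge\sqrt m$. Since $\alpha\sqrt d\ge(c')^{-\mu}$, the loss bound exceeds $\epsilon$ for small $c'$. Every $W$ with loss at most $\epsilon$ therefore has $R(W)\ge c'\alpha\sqrt m=c'm^{1/2-\mu}$. ∎
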